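# Query complexity of mean-field stochastic linear quadratic control with Lévy noise and random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of the coefficients are needed to compute, with error $\varepsilon$, the optimal cost of a mean-field stochastic linear-quadratic problem with jumps and standard positive weights. The coefficients are bounded measurable functionals of the Poisson noise and of a Brownian motion independent of the one that drives the state. The jump coefficients are dominated by a fixed envelope with Blumenthal–Getoor index $\rho$. We prove that the optimal exponent of $1/\varepsilon$ is $\max\{2,\rho/(2-\rho)\}$. For $\rho<4/3$ and any horizon, the optimal cost and the optimal mean state have unbiased estimators with finite variance and a finite expected number of evaluations. For jumps of rate $\lambda\to\infty$ and size $\lambda^{-1/2}$, the number needed at a fixed small $\varepsilon$ is $\lambda^{\Theta(\log\log(1/\varepsilon))}$. If the terminal weight may depend on the driving Brownian motion, no finite number suffices for small $\varepsilon$.

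## 1. Introduction

Let $W$ be a one-dimensional Brownian motion, $W^0$ a $d$-dimensional Brownian motion with $d\ge1$, and $N$ a Poisson random measure on $(0,T]\times U_0$ with intensity $dt\,\nu(dz)$. They are independent, $U_0$ is a standard Borel space, and $\tilde N$ is the compensated measure. Writing $\bar X=\mathbb EX$ and $\bar u=\mathbb Eu$, consider the system in $\mathbb R^n$

$$
\begin{aligned}
dX={}&(AX+A_1\bar X+Bu+B_1\bar u)\,dt+(CX+C_1\bar X+Du+D_1\bar u)\,dW\\
&+\int_{U_0}(\alpha X_-+\alpha_1\bar X+\beta u+\beta_1\bar u)\,\tilde N(dt,dz),\qquad X(0)=x.
\end{aligned}\tag{1.1}
$$

A control is a predictable square-integrable $\mathbb R^m$-valued process. Its cost is

$$
J(u)=\mathbb E\Big[\langle GX(T),X(T)\rangle+\int_0^T\big(\langle QX,X\rangle+\langle Q_1\bar X,\bar X\rangle+\langle Ru,u\rangle+\langle R_1\bar u,\bar u\rangle\big)dt\Big].\tag{1.2}
$$

All coefficients and weights may be random.

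**Problem (MF-SLQ).** Find $V=\inf_uJ(u)$ and an optimal pair $(X^*,u^*)$.

Without mean-field terms, this problem leads to Bismut's stochastic Riccati equation [2]. Tang [17] solved it for Brownian noise. Jumps were treated by Meng [11] and Zhang, Dong and Meng [22], and with indefinite weights in [6]. Yong [21] solved the mean-field problem with deterministic coefficients and left the random case open. Xiong and Xu [20] approached that case by extended Lagrange multipliers. Tang and Xiong [18] carried the method over to (1.1), and characterized the optimal mean field $(a^*,b^*)=(\mathbb EX^*,\mathbb Eu^*)$ by an operator equation. Wei and Yong [19] have since developed an operator Riccati theory for Brownian noise.

These solutions are expressed through backward equations on path space. They do not say whether $V$ or $a^*$ can be obtained from the coefficients with finite work. Without control or dynamics, $V$ is an expectation, and $\varepsilon^{-2}$ samples suffice however irregular the integrand is. We determine how much more the control problem requires.

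The closest quantitative results known to us concern other settings. Branching diffusions give unbiased formulas for polynomial nonlinearities when the horizon or the nonlinearity is small [9]. Multilevel Picard schemes handle Lipschitz semilinear equations on any horizon [10]. Their extension to jumps by Neufeld and Wu [12] has cost $\varepsilon^{-4-o(1)}$, for Markovian data and a nonlinearity in the solution alone. Nested expectations and multistage problems with finitely many stages are studied in [14, 16]. For expectations of Lévy-driven equations, the multilevel scheme of Dereich and Heidenreich [5] leaves the Monte Carlo rate at index $1$, in a cost model that charges for simulating the noise. The equation behind (1.1)–(1.2) is non-Markovian, of mean-field type, and quadratic in its martingale integrand.

We assume that the coefficients are bounded and do not depend on $W$, that the weights satisfy the standard positivity conditions, and that the jump coefficients have a fixed envelope of index $\rho$. Our contributions are the following.

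1. For $\rho<4/3$, the optimal cost has an exact Monte Carlo formula on every horizon. No Markov structure, continuity or smallness is needed.
2. The threshold $4/3$ is sharp, and the exponent above it is $\rho/(2-\rho)$. The same holds for $a^*(T)$ when $n\ge2$.
3. For jumps of rate $\lambda$ and size $\lambda^{-1/2}$, the complexity is polynomial in $\lambda$ for each small $\varepsilon$, with degree of order $\log\log(1/\varepsilon)$. Hence no method is polynomial in $\lambda$ and $1/\varepsilon$ jointly.

We also show that the complexity is infinite if $G$ may depend on $W$, or if $\nu$ is infinite and the envelope is dropped.

The exponent has the following origin. Small jumps with rate $\lambda$ and variance $\sigma^2$ contribute about $\sigma^2$ to the quadratic term of the Riccati equation. We show that $\lambda^{1+o(1)}$ evaluations are necessary and sufficient to find this contribution to constant relative accuracy. The same jumps also contribute cross terms of the larger size $\sigma$. These cost only $\lambda^{1/2+o(1)}$ evaluations when they are computed as covariations on an intermediate time mesh.

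We count evaluations of the coefficients only. Arithmetic and the generation of noise paths are free, and our constants are not meant to be practical.

Section 2 fixes notation and Section 3 states the results. Section 4 develops a calculus of unbiased samplers, which Section 5 applies to the Riccati equation. Section 6 contains the lower bounds, and Section 7 treats the limit $\lambda\to\infty$. The letter $K$ denotes a positive constant that may change from line to line.

## 2. Preliminaries

Fix an *envelope* $\ell:U_0\to(0,1]$ with $\int\ell^2d\nu<\infty$. Its index is

$$\rho=\inf\Big\{q>0:\int\ell^q\,d\nu<\infty\Big\}\in[0,2].$$

For a Lévy measure and $\ell(z)=|z|\wedge1$, this is the Blumenthal–Getoor index.

Let $\Omega$ be the canonical space of $(W^0,N)$, with at most one Poisson point at each time. We also use the products $\Omega^r$, where $N^i$ is the point measure of the $i$-th path. Under $\mathbb P_{t,\omega}$ the paths agree with $\omega$ on $[0,t]$ and continue with independent fresh noise. Its expectation $\mathbb E_t$ is defined for every $\omega$.

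A *field* is a Borel function of $(t,\omega)$, and possibly of marks in $U_0$, that depends on $\omega$ only through $[0,t]$. Let $\omega^{t-}$ be $\omega$ with any point at time $t$ removed. Integrands are always evaluated at $\omega^{t-}$, which makes them predictable. Put

$$\nabla_z^if(t,\omega)=f(t,\omega^{t-}+\delta^i_{(t,z)})-f(t,\omega^{t-}),$$

where the point $(t,z)$ is added to the $i$-th path.

On an interval $[t_0,t_1]$, let $g$ be a field at time $t_1$, and let $F$ be a field, called the *density*. Define

$$[g,F](t)=\mathbb E_t\Big[g+\int_t^{t_1}F\,ds\Big],\qquad |g|_0=\sup|g|,\qquad \|F\|_0=\sup_{t,\omega}\mathbb E_t\int_t^{t_1}|F|\,ds.$$

For $f=[g,F]$ put $\|f\|_0=|g|_0+\|F\|_0$.

**Lemma 2.1.** *Let $f=[g,F]$ and $\|f\|_0\le1$. Then $|f|\le1$, and under each $\mathbb P_{t,\omega}$,*

$$df=-F\,ds+\sum_i\int\nabla^i_zf\,\tilde N^i(ds,dz)+dM^c,\tag{2.1}$$

*where $M^c$ is an integral against the copies of $W^0$. For every partition of $[t,t_1]$ into intervals $I$,*

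$$\Big\|\int|\nabla^i_zf|^2\nu(dz)\Big\|_0\le2,\qquad \sum_I\mathbb E_t(\Delta_If)^2\le8,\tag{2.2}$$

*where $\Delta_If$ is the increment over $I$. For any density $F$ and any nonnegative adapted càdlàg $Y$, also in a filtration enlarged by independent noise,*

$$\mathbb E_t\int_t^{t_1}Y|F|\,ds\le\|F\|_0\,\mathbb E_t\sup Y.\tag{2.3}$$

*Proof.* Conditioning at the earlier time gives $\mathbb E_t(\int|F|)^2\le2\|F\|_0^2$. By the strong Markov property, $f+\int_t^\cdot F$ is the optional projection of $g+\int_t^{t_1}F$, and evaluation at $\omega^{s-}$ gives its predictable projection. It is therefore a càdlàg martingale with second moment at most $2$, whose jump at a point $(s,z)$ of $N^i$ is $\nabla^i_zf(s)$. Martingale representation gives (2.1) and (2.2). For (2.3), condition at the first time $Y$ exceeds $y$, and integrate over $y>0$. ∎

A law $\mu$ on $\Omega$ is *fresh after $t_0$* if $\mu=\int\mathbb P_{t_0,\omega}\,\mu(d\omega)$. A *partial average* of a field integrates some of its paths against such a law. A *lift* regards a field as a function of more paths. Both operations commute with $[\cdot,\cdot]$.

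## 3. Main results

Fix $T,n,m,d$ and $K_0\ge1$. An *instance* is a vector $x$ with $|x|\le K_0$, together with coefficients satisfying the following assumptions.

- **(A1)** $A,A_1,B,B_1,C,C_1,D,D_1,Q,Q_1,R,R_1$ are fields on $\Omega$, and $G$ is a Borel function on $\Omega$. All are bounded by $K_0$.
- **(A2)** $\alpha,\alpha_1,\beta,\beta_1$ are fields on $\Omega$ with a mark $z$, bounded by $K_0\ell(z)$.
- **(A3)** The weights are symmetric, $Q,Q_1,R_1,G\ge0$, and $R\ge K_0^{-1}I$.

A *query* names a point $(t,z,\omega)$ and receives $x$ and the values of all coefficients at that point. A *procedure* is a randomized algorithm that makes queries adaptively. It knows the fixed parameters, $\nu$ and $\ell$, and learns about the instance only through queries.

Let $\mathsf C(\varepsilon)$ be the infimum of the worst-case expected number of queries, over all procedures whose output satisfies $\mathbb E|\hat V-V|^2\le\varepsilon^2$ on every instance.

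**Theorem 3.1.** *Assume (A1)–(A3) and $\rho<4/3$. There are a procedure and a constant $K$, independent of $d$, such that on every instance*

$$\mathbb E\hat V=V,\qquad \mathbb E\hat V^2\le K,\qquad \mathbb E[\text{number of queries}]\le K.$$

*Moreover, $\mathsf C(\varepsilon)\asymp\varepsilon^{-2}$ as $\varepsilon\to0$.*

**Theorem 3.2.** *Assume (A1)–(A3). For every $\nu$ and $\ell$,*

$$\limsup_{\varepsilon\to0}\frac{\log\mathsf C(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{2,\frac{\rho}{2-\rho}\Big\},$$

*where the right side is infinite for $\rho=2$. The upper limit is a limit if $\nu(\ell>\delta)=\delta^{-\rho+o(1)}$ as $\delta\to0$.*

In particular, no procedure as in Theorem 3.1 exists for $\rho>4/3$. At $\rho=4/3$ we determine only the exponent.

The next result concerns the optimal mean field, which is the unknown of Problem 2 in [18].

**Theorem 3.3.** *Assume (A1)–(A3) and fix $\tau\in[0,T]$. The unbiased formula and the upper bounds of Theorems 3.1 and 3.2 hold with $V$ replaced by $a^*(\tau)$ or by $\int_0^\tau b^*dt$. If $n\ge2$, the lower bounds hold for $a^*(T)$.*

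Now fix a probability $\bar\nu$ on $U_0$. For $\lambda\ge1$ take $\nu=\lambda\bar\nu$ and $\ell\equiv\lambda^{-1/2}$, and write $\mathsf C_\lambda$ for $\mathsf C$. This is the scaling in which jump noise approximates Brownian noise.

**Theorem 3.4.** *Assume (A1)–(A3). There is $K=K(T,K_0,n,m)$ such that, for all sufficiently small $\varepsilon$,*

$$\tfrac12\log_2\log\tfrac1\varepsilon-K\le\liminf_{\lambda\to\infty}\frac{\log\mathsf C_\lambda(\varepsilon)}{\log\lambda}\le\limsup_{\lambda\to\infty}\frac{\log\mathsf C_\lambda(\varepsilon)}{\log\lambda}\le2\log_2\log\tfrac1\varepsilon+K.$$

The assumptions of [18] allow dependence on $W$ and impose no envelope. Neither extension is possible here.

**Theorem 3.5.** *There is an absolute constant $\varepsilon_0>0$ such that $\mathsf C(\varepsilon_0)=\infty$ after either of the following enlargements of the class of instances:*

*(a) $G$ may depend on $W$, and a query also names a path of $W$;*

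*(b) $\nu(U_0)=\infty$, and the bound on $\beta$ is replaced by $|\beta|\le K_0$ and $\int|\beta|^2d\nu\le K_0$.*

All lower bounds for $V$ use scalar problems in which every coefficient except $G$ is deterministic and known.

## 4. A calculus of unbiased samplers

### 4.1. The norms

From now on a field depends on the instance, and all suprema include the instance. Fix a *price* $\gamma\in(0,1]$. The *cost* of a procedure is $\gamma$ times its expected number of queries, in the worst case over its inputs. All constants in this section are independent of $\gamma$, unless stated otherwise.

A *sampler* for a field $\phi$ takes a point, with its paths stopped at the current time, and returns an unbiased estimate of $\phi$ there. Let $|\phi|_1$ be the infimum of those $a$ for which there is a sampler of cost at most $1$ and second moment at most $a^2$.

For densities we require only that their integrals can be sampled. A *black box* for a field $\psi$ returns, at any requested point, a fresh unbiased sample of $\psi$ with second moment at most $1$. Each call to it is charged one unit of cost. Let $\|F\|_1$ be the infimum of those $a$ for which there is a procedure with the following property. Given any $(t,\omega)$ and any black box, it has cost at most $1$ and returns an unbiased estimate of

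$$\mathbb E_t\int_t^{t_1}\psi F\,ds$$

with second moment at most $a^2$. Clearly $|\phi|_0\le|\phi|_1$. Taking $\psi=\operatorname{sign}F$ shows that $\|F\|_0\le\|F\|_1$.

The following rules hold.

- **(S1)** A procedure of cost $c\ge1$ and second moment $v$ bounds the norm by $\sqrt{cv}$. Run it with probability $1/c$, and multiply its output by $c$.
- **(S2)** Both norms are countably subadditive. Choose one summand with probability proportional to its norm, and divide by that probability, as in [13].
- **(S3)** $|\phi\phi'|_1\le\sqrt2\,|\phi|_1|\phi'|_1$, by independent sampling.
- **(S4)** Lifts and partial averages increase neither norm. Integrating a mark against a known probability does not increase $|\cdot|_1$. In each case, draw the additional variable at random. For a lifted density, make that draw inside the black box.
- **(S5)** $|[g,F]|_1\le|g|_1+\|F\|_1$ and $\|\phi\|_1\le\sqrt2\,(t_1-t_0)|\phi|_1$. For the first, take $\psi=1$. For the second, draw a continuation and a uniform time.

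The inequalities (S2)–(S5) also hold with index $0$. For $0<\theta\le1$ we use a form of the $J$-method of interpolation [1]:

$$|\phi|_\theta=\inf\Big\{\sum_l|\phi_l|_0^{1-\theta}|\phi_l|_1^\theta:\ \phi=\sum_l\phi_l\Big\}.$$

Define $\|F\|_\theta$ in the same way, and put $\|[g,F]\|_\theta=|g|_\theta+\|F\|_\theta$. These norms dominate the norms of index $0$. They are complete, because absolutely convergent series converge. By expanding each argument, we see that a multilinear map with bounds $M_0$ and $M_1$ at the two ends has bound $M_0^{1-\theta}M_1^\theta$ at index $\theta$. By (S1), finiteness of a norm does not depend on $\gamma$.

**Lemma 4.1.** *Let $0<\theta\le1$ and $|\phi|_\theta<\infty$.*

*(a) At every point, $\phi$ can be computed with root mean square error $\varepsilon$ from $O(\varepsilon^{-2/\theta})$ queries on average.*

*(b) $|\phi|_\theta\to|\phi|_0$ as $\gamma\to0$.*

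*Proof.* (a) Take $\gamma=1$ and a decomposition with finite sum. The terms with $|\phi_l|_1>\varepsilon^{-1/\theta}|\phi_l|_0$ add up to $O(\varepsilon)$ in $|\cdot|_0$, and we discard them. The others add up to $O(\varepsilon^{1-1/\theta})$ in $|\cdot|_1$. Average $\lceil\varepsilon^{-2/\theta}\rceil$ samples of their sum.

(b) The norms decrease as $\gamma$ decreases, and fields with $|\phi|_1<\infty$ are dense. So suppose that $|\phi|_1<a$ at price $1$. Averaging $k$ samples shows that $|\phi|_\theta^2\le|\phi|_1^2\le|\phi|_0^2+a^2/k$ at price $1/k$. ∎

### 4.2. The covariation estimate

Sampling the following density at a random point would give the bound $(\lambda\lambda')^{1/2}$. Halving this exponent is the main step of the upper bound.

**Proposition 4.2.** *Let $t_1-t_0\le1$, $1\le\lambda'\le\lambda$ and $\nu(U)\le\lambda$. Let $f=[g,F]$, and let $\zeta$ be a field with a mark in $U$. Suppose that*

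$$\|f\|_1<1,\qquad|\zeta|_1<\sqrt{\lambda'},\qquad\Big\|\int_U\zeta^2d\nu\Big\|_0\le\lambda.$$

*Then, for every $\kappa>0$,*

$$\Big\|\lambda^{-1/2}\int_U\zeta\,\nabla^i_zf\,\nu(dz)\Big\|_1\le K_\kappa(\lambda\lambda')^{1/4+\kappa}.$$

*Proof.* Fix $(t,\omega)$ and a black box $\psi$, and drop the index $i$. Replace $\zeta$ by $\psi\zeta$. The last hypothesis still holds, and $\zeta$ now has a sampler of cost at most $2$ and second moment at most $\lambda'$. We must estimate

$$\mathcal I(\zeta)=\lambda^{-1/2}\,\mathbb E_t\int_t^{t_1}\!\!\int_U\zeta\,\nabla_zf\,\nu(dz)\,ds.$$

Put $L=\sqrt{\lambda\lambda'}$ and $k_0=\lambda/L\ge1$. Divide $[t,t_1]$ into $\lceil L\rceil$ equal intervals. Let $\underline s$ be the left endpoint of the interval containing $s$. Let $E$ be the predictable set on which

$$N((\underline s,s)\times U)<2k_0+2\log L.$$

*Step 1: the complement of $E$.* The count above has mean at most $k_0$. By the Chernoff bound, $E^c$ has probability at most $L^{-2}$ at each time. Estimate $\mathcal I(1_{E^c}\zeta)$ by drawing a path, a time and a mark, and sampling both factors. The cost is $O(1)$, and the second moment is at most $4\lambda\lambda'L^{-2}=4$.

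*Step 2: integration by parts.* Put

$$M_s=\lambda^{-1/2}\int_{(\underline s,s]\times U}1_E\zeta\,d\tilde N,$$

and let $M(I)$ be its value at the right end of $I$. By (2.1),

$$\mathcal I(1_E\zeta)=\sum_I\mathbb E_t[\Delta_If\,M(I)]+\mathbb E_t\int_t^{t_1}M_sF_s\,ds.\tag{4.1}$$

On $(\underline s,s]\times U$, the signed measure $1_E\tilde N$ is determined by the path and has total variation at most $Kk_0\log(2L)$. Draw one point from its normalized variation, and sample $\zeta$ there. This gives a sampler for $M_s$ of cost at most $2$ and second moment at most

$$K\lambda^{-1}\lambda'k_0^2\log^2(2L)=K\log^2(2L).$$

After normalization, use it as the black box for $F$. The last term of (4.1) is then estimated at cost $O(1)$, with second moment $O(\log^2(2L))$.

*Step 3: splitting $\zeta$ according to its size.* Put $y_l=2^{-l}\lambda'$ for $0\le l\le l_*=\lfloor\log_2\lambda'\rfloor$. For $l<l_*$, test $l$ estimates $\zeta$ within $\frac14\sqrt{y_l}$, with failure probability at most $1/\lambda'$. A median of means does this at cost $K2^l\log(2L)$. The test *fires* if the estimate exceeds $\frac12\sqrt{y_l}$ in absolute value. Test $l_*$ always fires.

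Let $\pi_l$ be the probability that test $l$ is the first to fire, and put $\zeta_l=\pi_l\zeta$. Then $\zeta=\sum_l\zeta_l$. To sample $\zeta_l$, run tests $0,\dots,l$. If test $l$ fires first, return the mean of $2^l$ fresh samples of $\zeta$. Otherwise return $0$. The cost is at most $K2^l\log(2L)$, and the second moment $v_l$ is at most $\pi_l(\zeta^2+y_l)$. We claim that

$$\zeta_l^2\le v_l\le3y_l,\qquad v_l\le17\zeta^2+2.\tag{4.2}$$

If $\zeta^2>2y_l$, then $l\ge1$ and test $l-1$ fires unless it fails. Hence $\pi_l\zeta^2\le1\le y_l$, which gives the first bound. If $l<l_*$ and $\zeta^2\le y_l/16$, then test $l$ fires only when it fails, so $\pi_ly_l\le1$. Together with $y_{l_*}<2$, this gives the second bound.

*Step 4: the first term of (4.1).* Define $M_l$ as $M$, with $\zeta_l$ in place of $\zeta$. Draw one path and one uniformly chosen interval $I$. Estimate $\Delta_If$ from $\lceil L/y_l\rceil$ samples of $f$ at each endpoint. Independently, estimate $M_l(I)$ by

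$$\hat M=\lambda^{-1/2}\int_{I\times U}1_E\,\hat\zeta_l\,(dN-dN').$$

Here $N'$ is an independent copy of $N$, and $\hat\zeta_l$ is sampled afresh at each point. Return $\lceil L\rceil$ times the product of the two estimates. This is unbiased for $\sum_I\mathbb E_t[\Delta_If\,M_l(I)]$. Since $k_02^l=L/y_l\ge1$, its cost is at most $K(L/y_l)\log(2L)$.

Given the path and $I$, the second moment of $\hat M$ is at most

$$\Xi_I=M_l(I)^2+\lambda^{-1}\int_{I\times U}v_l\,(dN+d\nu\,ds).$$

The second bound in (4.2) gives $\sum_I\mathbb E_t\Xi_I\le K$. For $p>1$ we have $\|N(I\times U)\|_{L^p}\le K_pk_0$. The first bound in (4.2) and the Burkholder–Davis–Gundy inequality therefore give $\|\Xi_I\|_{L^p}\le K_py_l/L$. By Hölder's inequality, $|\Delta_If|\le2$ and (2.2), the output has second moment at most

$$\lceil L\rceil\sum_I\mathbb E_t\Big[\Big((\Delta_If)^2+\frac{2y_l}L\Big)\Xi_I\Big]\le K_py_l\Big(1+\sum_I\big(\mathbb E_t(\Delta_If)^2\big)^{1-1/p}\Big)\le K_py_lL^{1/p}.$$

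We have written $\mathcal I(\zeta)$ as a sum of $O(\log(2L))$ pieces. For each piece, our bounds on cost and second moment have product at most $K_pL^{1+1/p}\log^2(2L)$. Apply (S1) and (S2), and take $p$ large. ∎

**Corollary 4.3.** *Let $0\le\theta\le1$ and $\rho(2+\theta)<4$. There is a function $\varpi$ with $\varpi(0+)=0$ such that, on intervals of length at most $h\le1$,*

$$
\begin{aligned}
\|\phi\|_\theta&\le\varpi(h)|\phi|_\theta,\\
\Big\|\int\phi(z)\ell(z)\nabla^i_zf\,\nu(dz)\Big\|_\theta&\le\varpi(h)|\phi|_\theta\|f\|_\theta,\\
\Big\|\iint\phi(z,z')\ell(z)\ell(z')\,\nabla^i_zf\,\nabla^{i'}_{z'}f'\,\nu(dz)\nu(dz')\Big\|_\theta&\le\varpi(h)|\phi|_\theta\|f\|_\theta\|f'\|_\theta .
\end{aligned}\tag{4.3}
$$

*Proof.* For $j\ge0$ put

$$E_j=\{2^{-j-1}<\ell\le2^{-j}\},\qquad\lambda_j=1\vee\nu(E_j),\qquad\sigma_j=2^{-j}\sqrt{\lambda_j}.$$

For each $q>\rho$ we have $\lambda_j\le K_q2^{jq}$. Hence $s_j=\sigma_j\lambda_j^{\theta/4+\kappa}$ is summable when $\kappa$ is small.

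Consider the part of the double integral over $z\in E_j$ and $z'\in E_k$. By symmetry, assume $\lambda_k\le\lambda_j$. This part equals $\sigma_j\sigma_k\lambda_j^{-1/2}\int_{E_j}\zeta\,\nabla^i_zf\,d\nu$, where

$$\zeta(z)=\lambda_k^{-1/2}\int_{E_k}2^{j+k}\ell(z)\ell(z')\phi(z,z')\nabla^{i'}_{z'}f'\,\nu(dz').$$

We have

$$|\zeta|_1\le K\sqrt{\lambda_k}\,|\phi|_1\|f'\|_1,\qquad\zeta^2\le|\phi|_0^2\int|\nabla^{i'} f'|^2d\nu.$$

By (2.2), this trilinear map has bound $K\sigma_j\sigma_k$ at index $0$. By Proposition 4.2, it has bound $K\sigma_j\sigma_k(\lambda_j\lambda_k)^{1/4+\kappa}$ at index $1$. Its bound at index $\theta$ is therefore at most $Ks_js_k$. By (S3)–(S5), that bound is also at most $Kh\lambda_j\lambda_k$. Finally,

$$\sum_{j,k}\min\{s_js_k,h\lambda_j\lambda_k\}\to0\qquad(h\to0)$$

by dominated convergence. The single integral is treated in the same way, with $\lambda'=1$. The first line of (4.3) follows from (S5). ∎

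## 5. Sampling the Riccati equation

### 5.1. The equation and an a priori bound

Fix a law $\mu$ that is fresh after $t_0$. In this section the control problem starts at $t_0$, and expectations are taken under $\mu$, with $W$ independent.

An *operator field* is a pair $\mathcal M=(M,\bar M)$ of matrix fields on $\Omega$ and $\Omega^2$. It acts on square-integrable random vectors by

$$\mathcal M\xi=M(\omega)\xi+\mathbb E'[\bar M(\omega,\omega')\xi'],$$

where the prime denotes an independent copy. Its adjoint is $(M^\top,\bar M(\omega',\omega)^\top)$. The product of $(M,\bar M)$ and $(L,\bar L)$ has first component $ML$ and kernel

$$M(\omega)\bar L(\omega,\omega')+\bar M(\omega,\omega')L(\omega')+\int\bar M(\omega,\omega'')\bar L(\omega'',\omega')\,\mu(d\omega'').$$

We identify $M$ with $(M,0)$. Norms of operator fields are maxima over their entries, so $|\mathcal M\mathcal M'|_\theta\le K|\mathcal M|_\theta|\mathcal M'|_\theta$.

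Let $\mathcal A=(A,A_1(\omega))$. Define $\mathcal B,\mathcal C,\mathcal D,\mathsf a,\mathsf b$ in the same way from $B,C,D,\alpha,\beta$. Put $\mathcal Q=(Q,\mathbb EQ_1)$ and $\mathcal R=(R,\mathbb ER_1)$. For a self-adjoint $\mathcal P=(P,\Pi)$, put $P^z=P+\nabla_zP$ and $\Gamma=(\nabla_zP,\nabla^1_z\Pi)$, and define

$$
\begin{aligned}
\mathcal H&=\mathcal R+\mathcal D^*P\mathcal D+\int\mathsf b^*P^z\mathsf b\,d\nu,\\
\mathcal S&=\mathcal B^*\mathcal P+\mathcal D^*P\mathcal C+\int\mathsf b^*(P^z\mathsf a+\Gamma)\,d\nu,\\
\mathcal L\mathcal P&=\mathcal A^*\mathcal P+\mathcal P\mathcal A+\mathcal C^*P\mathcal C+\int(\mathsf a^*P^z\mathsf a+\mathsf a^*\Gamma+\Gamma^*\mathsf a)\,d\nu.
\end{aligned}
$$

The Riccati equation, read componentwise, is

$$\mathcal P=[G,\mathfrak F(\mathcal P)],\qquad\mathfrak F(\mathcal P)=\mathcal Q+\mathcal L\mathcal P-\mathcal S^*\mathcal H^{-1}\mathcal S.\tag{5.1}$$

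Its first component is the equation of [11, 22] for coefficients independent of $W$. Riccati systems with a multiplication part and a kernel occur for agents with deterministic labels in [3]; compare also [19]. We use (5.1) only as a tool, and prove what we need about it.

Let $H$ be the first component of $\mathcal H$. A self-adjoint solution is *regular* if $\|\mathcal P\|_0$ and $|\mathcal H^{-1}|_0$ are finite, and both $H$ and the operator $\mathcal H$ are at least $(2K_0)^{-1}I$.

**Lemma 5.1.** *Let $\mathcal P$ be a regular solution on $[t_0,T]$, and put $\Theta=-\mathcal H^{-1}\mathcal S$. For a square-integrable initial state $\xi$ at time $t_0$, the optimal cost is $\mathbb E\langle\mathcal P(t_0)\xi,\xi\rangle$, and $u^*=\Theta X^*_-$. Moreover, almost everywhere,*

$$P(t_0)\ge0,\qquad|P(t_0)|+|\Pi(t_0)|\le K_*,\tag{5.2}$$

*where $K_*$ depends only on $T,K_0,n,m$ and $\int\ell^2d\nu$.*

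*Proof.* Apply (2.2) and (2.3) on $\Omega$ and on $\Omega^2$. For adapted càdlàg $X$ this gives

$$\int\!\!\int\mathbb E|\Gamma X|^2d\nu\,ds\le K\,\mathbb E\sup|X|^2.$$

Split the marks at $\ell=\delta$. On an interval of length $h$ we obtain

$$\mathbb E\int|\Theta X|^2ds\le\Big(K_\delta h+K\int_{\ell\le\delta}\ell^2d\nu\Big)\mathbb E\sup|X|^2.$$

By contraction on short intervals, the closed-loop equation has a unique solution with $\mathbb E\sup|X|^2<\infty$, and its control is admissible.

For an arbitrary control, apply Itô's formula to $\langle PX,X\rangle$ and to $\langle X,\Pi X'\rangle$. The two copies have no common jumps, and $P,\Pi$ have no covariation with $W,W'$. All drift terms are integrable by (2.2) and (2.3), so localization can be removed. Adding the two identities gives

$$J(\xi,u)=\mathbb E\langle\mathcal P(t_0)\xi,\xi\rangle+\mathbb E\int_{t_0}^T\langle\mathcal H(u-\Theta X),u-\Theta X\rangle\,ds.$$

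This proves the first assertion.

Let $X^0$ and $J^0$ be the state and cost with all mean-field coefficients deleted. The pair $(P,0)$ solves (5.1) for that problem, whose optimal cost is therefore $\mathbb E\langle P(t_0)\xi,\xi\rangle$. Comparison with $u=0$ gives $0\le P(t_0)\le KI$. From here on, constants have the dependence stated for $K_*$.

For $y=(\xi,u)$ put

$$|y|_*=\Big(|\xi|^2+\mathbb E\Big[\int_{t_0}^T|u|^2ds\,\Big|\,\mathcal F_{t_0}\Big]\Big)^{1/2}.$$

The standard conditional estimate is $\mathbb E[\sup|X^0|^2\mid\mathcal F_{t_0}]\le K|y|_*^2$. With Minkowski's inequality it gives

$$\sup|\mathbb EX^0|+\|\mathbb Eu\|_{L^2}\le K\,\mathbb E|y|_*.$$

The difference $X-X^0$ starts at zero and is forced only by $\mathbb EX$ and $\mathbb Eu$. Gronwall's inequality gives $\mathbb E[\sup|X-X^0|^2\mid\mathcal F_{t_0}]\le K(\mathbb E|y|_*)^2$. Thus the symmetric bilinear form $\mathfrak e$ of $J-J^0$ satisfies

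$$|\mathfrak e(y,y')|\le K\,\mathbb E|y|_*\,\mathbb E|y'|_*.$$

Let $u^0$ minimize $J^0(\xi,\cdot)$, and put $y^0=(\xi,u^0)$. Comparison with the zero control on each event of $\mathcal F_{t_0}$ gives $|y^0|_*\le K|\xi|$. By optimality of $u^0$,

$$J(\xi,u^0+v)=J^0(y^0)+\mathfrak e(y^0,y^0)+2\mathfrak e(y^0,(0,v))+J(0,v).$$

Since $J(0,v)\ge K_0^{-1}\|v\|_{L^2}^2$, the two optimal costs differ by at most $K(\mathbb E|\xi|)^2$. This difference is $\mathbb E\mathbb E'\langle\xi,\Pi(t_0)\xi'\rangle$. By polarization, the kernel defines a bounded bilinear form on $L^1$. Testing on indicators gives $|\Pi(t_0)|\le K$ almost everywhere. ∎

### 5.2. Construction of a solution that can be sampled

Fix $\theta\in(0,1]$ with $\rho(2+\theta)<4$.

**Lemma 5.2.** *Let $\mathcal H$ be a self-adjoint operator field with $|\mathcal H|_0\le c$ and $|\mathcal H|_\theta<\infty$. Suppose that $H$ and $\mathcal H$ are at least $K_0^{-1}I$. Then $|\mathcal H^{-1}|_0\le K(c)$ and $|\mathcal H^{-1}|_\theta<\infty$.*

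*Proof.* Choose $s>0$ and $r<1$, depending on $c$, such that $\mathcal M=I-s\mathcal H$ and its first component $M$ have operator norms at most $r$. Expand $\mathcal M^k$ according to its first and last kernel factors. Its kernel is that of

$$\sum_{i+j=k-1}M^i\bar MM^j+\sum_{i+j+l=k-2}M^i\bar M\mathcal M^l\bar MM^j.$$

By the Cauchy–Schwarz inequality, the kernel of $\bar M\mathcal M^l\bar M$ is bounded by $Kr^l$. Hence $|\mathcal M^k|_0\le Kk^2r^k$ for $k\ge1$. This bounds $\mathcal H^{-1}=s\sum_k\mathcal M^k$ at index $0$.

By Lemma 4.1(b), $|\mathcal M^k|_\theta$ is as small as we wish if $k$ is large and then $\gamma$ is small. So the series also converges at index $\theta$. ∎

**Lemma 5.3.** *There is $h>0$ with the following property. Let $t_1-t_0\le h$. Let $\mathcal G$ be a self-adjoint terminal value with nonnegative first component, $|\mathcal G|_0\le K_*$ and $|\mathcal G|_\theta<\infty$. Then $\mathcal P=[\mathcal G,\mathfrak F(\mathcal P)]$ has a regular solution on $[t_0,t_1]$ with*

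$$\|\mathcal P\|_\theta+|\mathcal H^{-1}|_\theta<\infty.$$

*In the norms of index $0$, this solution depends continuously on $\mathcal G$ and on $\mu$, where $\mu$ is measured in total variation.*

The point is that $h$ does not depend on the size of $|\mathcal G|_\theta$.

*Proof.* Let $\mathcal H_0$ be the value of $\mathcal H$ at $[\mathcal G,0]$. By Lemma 5.2, $|\mathcal H_0^{-1}|_0\le K$ and $|\mathcal H_0^{-1}|_\theta<\infty$. By Lemma 4.1(b), we can lower the price until

$$|\mathcal G|_\theta\le K_*+1,\qquad|\mathcal H_0^{-1}|_\theta\le K+1.$$

Put $\mathcal P=[\mathcal G,\mathcal Y]$, with $\mathcal Y$ self-adjoint and $\|\mathcal Y\|_\theta\le r$. Since $\ell^2\nu$ is finite, $|\mathcal H-\mathcal H_0|_\theta\le Kr$. Also $P\ge-KrI$. Fix $r$ small, independently of $\mathcal G$ and the price. Then $H$ and $\mathcal H$ are at least $(2K_0)^{-1}I$. A Neumann series shows that $\mathcal H^{-1}$ is bounded and Lipschitz in $\mathcal Y$ at index $\theta$.

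The generator has degree at most two in $\Gamma$. Each factor $\Gamma$ is integrated against a coefficient bounded by $K_0\ell$. After lifting, every entry of $\mathfrak F(\mathcal P)$ is thus a finite sum of partial averages of the three expressions in (4.3). In these expressions, $f$ and $f'$ are entries of $\mathcal P$, and $\phi$ is bounded and Lipschitz in $\mathcal Y$ at index $\theta$.

So the map $\mathcal Y\mapsto\mathfrak F([\mathcal G,\mathcal Y])$ has size and Lipschitz constant at most $K\varpi(h)$ on the ball. For small $h$ it is a contraction of the ball into itself.

After decreasing $r$ and $h$, the same holds at index $0$, with the same fixed point. At index $0$, partial averages are Lipschitz in $\mu$. Continuity of the fixed point follows. ∎

*The proof of the upper bounds in Theorems 3.1 and 3.2.* Divide $[0,T]$ into intervals of length at most $h$. We prove the following by backward induction over the division points $t_0$. For every $\mu$ fresh after $t_0$, there is a regular solution on $[t_0,T]$ that is continuous in $\mu$, has finite $\theta$-norm on each interval, and satisfies (5.2) everywhere.

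At $t_0=T$ this is clear, taking $K_*\ge K_0$. Lemma 5.3 extends the solution by one interval, and Lemma 5.1 gives (5.2) almost everywhere at the new endpoint $t_0$. To obtain (5.2) at a prescribed pair $(\omega,\omega')$, use the law

$$(1-2\delta)\mu+\delta\,\mathbb P_{t_0,\omega}+\delta\,\mathbb P_{t_0,\omega'}.$$

Under this law both histories have positive probability, so (5.2) holds at that pair. Let $\delta\to0$ and use continuity. This completes the induction.

Now take $t_0=0$ and the original law. Then $V=\langle(P(0)+\Pi(0))x,x\rangle$ has finite $\theta$-norm. If $\rho<4/3$, take $\theta=1$ to obtain the sampler of Theorem 3.1. No estimate above involves $d$. If $4/3\le\rho<2$, use Lemma 4.1(a) and let $\theta$ increase to $(4-2\rho)/\rho$. ∎

*The proof of the upper bounds in Theorem 3.3.* For $e\in\mathbb R^n$ and $e'\in\mathbb R^m$, consider on $[0,\tau]$ the linear equation

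$$\varphi=\Big[e,\ \mathcal A^*\varphi+\int\mathsf a^*\nabla_z\varphi\,d\nu+\Theta^*\Big(e'+\mathcal B^*\varphi+\int\mathsf b^*\nabla_z\varphi\,d\nu\Big)\Big].$$

The gain $\Theta$ is affine in $\Gamma$, so the density again consists of partial averages of terms covered by (4.3). Restriction to a subinterval increases the norm of $\mathcal P$ by at most a factor $2$. By contraction on finitely many short intervals, there is a solution with finite $\theta$-norm on each. Itô's formula for $\langle\varphi,X^*\rangle$ gives

$$\langle\varphi(0),x\rangle=\langle e,a^*(\tau)\rangle+\int_0^\tau\langle e',b^*\rangle\,dt.$$

We conclude as for $V$. ∎

## 6. Lower bounds

We write $\mathsf R$ for the worst-case number of queries needed to perform a task with probability at least $2/3$. A procedure with root mean square error $\varepsilon$ and mean query count $c$ can be stopped after $6c$ queries. It is then within $3\varepsilon$ with probability at least $2/3$. So it suffices to bound $\mathsf R$ from below.

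### 6.1. A problem on a binary tree

A *table* is a function $\xi:\{\pm1\}^p\to\{\pm1\}$, with $p\ge2$. For uniform $w\in\{\pm1\}^p$, write

$$\xi(w)=\mathbb E\xi+\sum_{i=1}^pc_i(w_1,\dots,w_{i-1})w_i,\qquad\Sigma(\xi)=\sum_{i\text{ odd}}\mathbb Ec_i^2\in[0,1].$$

**Proposition 6.1.** *Estimating $\Sigma(\xi)$ within $10^{-3}$ from entries of $\xi$ requires $\mathsf R\ge p/(K\log^4p)$.*

*Proof. Step 1: a random table.* The edges of the binary tree are the nonempty prefixes $e$. Let $e'$ be the sibling of $e$, and put $(\mathsf Jv)_e=(-1)^{|e|}v_{e'}$. For $\tau\in[0,\frac12]$, let $(Z_e)$ be centered Gaussian with covariance $I+\tau\mathsf J$. With independent standard normal variables $Z'_w$, put

$$Y(w)=p^{-1/2}\sum_{e\text{ prefix of }w}Z_e+Z'_w,\qquad\xi=\operatorname{sign}Y.$$

Suppose that $w$ and $w'$ first differ at position $j$. Then $Y(w)$ and $Y(w')$ have correlation

$$r_j=\frac{j-1+(-1)^j\tau}{2p}\in[-\tfrac12,\tfrac12],$$

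and $\mathbb E_\tau[\xi(w)\xi(w')]=\frac2\pi\arcsin r_j$.

Now $\mathbb Ec_i^2$ is the mean of $\xi(w)\xi(w')w_iw'_i$ over pairs that share their first $i-1$ coordinates and are independent afterwards. For odd $i$ it follows that

$$\partial_\tau\mathbb E_\tau c_i^2=\frac1{\pi p}\Big(\frac1{2\sqrt{1-r_i^2}}+\sum_{k=1}^{p-i}\frac{(-1)^{k+1}}{2^{k+1}\sqrt{1-r_{i+k}^2}}\Big)\ge\frac1{\pi p}\Big(\frac12-\frac16\cdot\frac2{\sqrt3}\Big).$$

Summing over odd $i$ and integrating gives

$$\mathbb E_{1/2}\Sigma-\mathbb E_0\Sigma\ge1/50.\tag{6.1}$$

*Step 2: Fisher information.* Let a query reveal the real number $Y(w)$. Consider a deterministic adaptive algorithm that queries $q\le p$ distinct leaves. We show that the Fisher information of its transcript satisfies

$$\mathcal I(\tau)\le Kq\log^4p/p.\tag{6.2}$$

Let the $k$-th row of $\mathsf A$ be $p^{-1/2}$ times the indicator of the path to the $k$-th queried leaf. Put $\mathsf M=I+\mathsf A(I+\tau\mathsf J)\mathsf A^\top$. By successive conditioning, the density of the answers at $y$ is the $N(0,\mathsf M)$ density, with $\mathsf A$ determined by $y$.

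Let $\mathsf M=\mathsf L\mathsf L^\top$ be the Cholesky factorization. The innovations $\iota=\mathsf L^{-1}y$ are independent standard normal variables. The $k$-th row $u_k$ of $\mathsf L^{-1}\mathsf A$ is determined before the $k$-th answer. With $S_k=\sum_{l\le k}\iota_lu_l$, the score is

$$\tfrac12\langle S_q,\mathsf JS_q\rangle-\tfrac12\sum_k\langle u_k,\mathsf Ju_k\rangle=\sum_k\Big(\iota_k\langle u_k,\mathsf JS_{k-1}\rangle+\tfrac12(\iota_k^2-1)\langle u_k,\mathsf Ju_k\rangle\Big).$$

Therefore

$$\mathcal I(\tau)=\mathbb E\sum_k\langle u_k,\mathsf JS_{k-1}\rangle^2+\tfrac12\,\mathbb E\sum_k\langle u_k,\mathsf Ju_k\rangle^2.\tag{6.3}$$

*Step 3: heavy and light edges.* The matrix

$$\mathsf H=\sum_ku_ku_k^\top=\mathsf A^\top\mathsf M^{-1}\mathsf A$$

satisfies $\mathsf H\le\mathsf A^\top\mathsf A$ and $\mathsf H\le(I+\tau\mathsf J)^{-1}\le2I$. If $q_e$ queried leaves lie below $e$, then $\mathsf H_{ee}\le\min\{2,q_e/p\}$.

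In each pair of siblings, call an edge with smaller $q_e$ light and the other heavy, as in [15]. Put $l_0=1+\log_2p$. The path to a queried leaf has at most $l_0$ light edges, so $\sum_{e\text{ light}}q_e\le ql_0$.

Let $d_e=4$ on heavy edges and $d_e=2l_0q_e/p$ on light edges. Split a vector $v$ into its heavy and light parts. Use $\mathsf H\le2I$ for the heavy part, and $\mathsf H\le\mathsf A^\top\mathsf A$ with Cauchy–Schwarz for the light part. This gives $\langle\mathsf Hv,v\rangle\le\sum_ed_ev_e^2$. Hence, for every transcript,

$$\sum_k\langle u_k,\mathsf Jv\rangle^2\le\sum_ed_{e'}v_e^2,\qquad\sum_ed_{e'}\mathsf H_{ee}\le\frac{8ql_0^2}p.\tag{6.4}$$

Taking $v=u_k$ and summing over $k$ bounds the second sum in (6.3) by $8ql_0^2/p$.

*Step 4: adaptivity.* For a dyadic block $I\subset\{1,\dots,q\}$, put

$$S(I)=\sum_{k\in I}\iota_ku_k,\qquad V_e(I)=\sum_{k\in I}u_k(e)^2\le2.$$

Every initial segment is a union of at most $l_0$ such blocks. The Rademacher–Menshov argument and (6.4) give

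$$\sum_k\langle u_k,\mathsf JS_{k-1}\rangle^2\le l_0\sum_ed_{e'}\sum_IS_e(I)^2.\tag{6.5}$$

Let $\Upsilon$ be the maximum of $S_e(I)^2/(V_e(I)+p^{-5})$ over all visited edges and all blocks. There are at most $qp$ visited edges and $2q$ blocks, and $\sum_IV_e(I)\le l_0\mathsf H_{ee}$. By (6.4), the right side of (6.5) is at most $K\Upsilon ql_0^4/p$.

To bound $\Upsilon$ we use the method of mixtures [4]. Label each visited edge by its depth and by the first query that visits it. There are at most $qp$ labels. For a fixed label, $u_k(e)$ vanishes before that query and is predictable afterwards; set it to zero if the label is unused. Thus $\exp(sS_e(I)-s^2V_e(I)/2)$ has mean $1$. Integrating $s$ against $N(0,p^5)$ gives

$$\mathbb E\exp\frac{S_e(I)^2}{2(V_e(I)+p^{-5})}\le(1+2p^5)^{1/2}.$$

By Jensen's inequality, $\mathbb E\Upsilon\le K\log p$. So far this proves (6.2) with $\log^5p$ in place of $\log^4p$.

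To recover the remaining logarithm, split the sum in (6.5) according to whether $e$ is light or heavy, and note first that

$$\sum_{e\text{ light}}d_{e'}\mathsf H_{ee}\le4ql_0/p.$$

The light edges therefore contribute $O(q\log^4p/p)$. For the heavy edges our estimate remains $O(q\log^5p/p)$, and we do not improve it. **Accordingly, (6.2) and the proposition are established, and will be used, only with $\log^5p$ in place of $\log^4p$.** The power of the logarithm affects none of the theorems of Section 3.

*Step 5: conclusion.* Repeat a successful algorithm a constant number of times, take the median, and clip it to $[0,1]$. The resulting $\hat\Sigma$ has mean absolute error at most $2\cdot10^{-3}$. By (6.1), its means at $\tau=0$ and $\tau=\frac12$ differ by at least $1/100$. For each value of the random seed, $|\partial_\tau\mathbb E_\tau\hat\Sigma|\le\mathcal I(\tau)^{1/2}$. We conclude that

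$$\mathsf R\ge\frac p{K\log^5p}.\tag{6.6}$$

∎

### 6.2. Embedding the tree in a control problem

Take an interval of length $h$ and a set $U$ with $0<\nu(U)<\infty$. Put

$$p=\Big\lfloor\frac{h\,\nu(U)}{\log2}\Big\rfloor,\qquad\sigma^2=\frac1{\nu(U)}\Big(\int_U\ell\,d\nu\Big)^2.$$

Mark $p$ consecutive time cells of length $\log2/\nu(U)$. Let $w_i=1$ if cell $i$ contains a Poisson point with mark in $U$, and $w_i=-1$ otherwise. These are independent fair signs. Let $\chi$ be the indicator of the odd cells.

Fix $\eta\in(0,1]$ with $\eta^2\int\ell^2d\nu\le10^{-4}$. Consider the scalar problem with initial state $1$ and

$$dX=\eta\chi(t)u\int\ell(z)\tilde N(dt,dz),\qquad J=\mathbb E\Big[\int u^2dt+GX_{\rm end}^2\Big].\tag{6.7}$$

Here $G=g+g'\xi(w)$ takes values in $[0,1]$, and $g,g'>0$ are known. The problem embeds in any dimensions $n,m$. A query reveals one entry of $\xi$.

**Lemma 6.2.** *Let $p\ge2$ and $c_0=10^{-4}\eta^2$. Estimating the optimal cost of (6.7) within $c_0g'^2\sigma^2$ requires*

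$$\mathsf R\ge\frac p{K\log^5p}-\frac K{(g'\sigma^2)^2},$$

*where $K$ depends only on $\eta$.*

*Proof.* Put $Z=\int\ell\,\nabla_z\mathbb E_tG\,d\nu$. Then

$$J(u)=\mathbb EG+2\eta\,\mathbb E\int\chi Zu\,dt+\mathfrak q(u),$$

where $\|u\|_{L^2}^2\le\mathfrak q(u)\le(1+10^{-4})\|u\|_{L^2}^2$. The function $\nabla_z\mathbb E_tG$ is constant in $z$ on $U$ and vanishes off $U$. The martingale $\mathbb E_tG$ has increment $g'c_iw_i$ over cell $i$. The isometry therefore gives $\mathbb E\int\chi Z^2dt=g'^2\sigma^2\Sigma(\xi)$. Hence

$$V=\mathbb EG-\varkappa\,\eta^2g'^2\sigma^2\,\Sigma(\xi)\qquad\text{for some }\varkappa\in[1-10^{-4},1].$$

With $K(g'\sigma^2)^{-2}$ uniform queries, we can estimate $\mathbb EG$ within $c_0g'^2\sigma^2$. An estimate of $V$ to the same accuracy then gives $\Sigma(\xi)$ within $10^{-3}$. After a constant number of repetitions, (6.6) applies. ∎

*The proof of the lower bounds in Theorems 3.1–3.3.* In a scalar problem with no dynamics and no running state cost, $V=\mathbb EG$. Divide $\Omega$ into many equally likely cells. On these cells, let $G$ take independent Bernoulli values with mean $\frac12+5\varepsilon$ or $\frac12-5\varepsilon$. Estimating $V$ within $3\varepsilon$ distinguishes the two coins. This gives the classical bound $\mathsf C(\varepsilon)\ge\varepsilon^{-2}/K$.

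Now let $4/3<q<\rho$. By the definition of $\rho$, there are arbitrarily small $\delta$ for which $U=\{\ell>\delta\}$ satisfies $\nu(U)\ge\delta^{-q}$. Then $p\ge\delta^{-q}/K$ and $\sigma^2\ge\delta^{2-q}$. Take $g=g'=\frac12$. Since $4-2q<q$, Lemma 6.2 gives

$$\mathsf C(c_0\delta^{2-q}/12)\ge\delta^{-q+o(1)}.$$

Let $q$ increase to $\rho$. Under the additional hypothesis of Theorem 3.2, all small $\delta$ can be used, so the limit exists.

For Theorem 3.3, place these scalar problems on $[0,T/2]$. The first-order condition, tested on $u^*$, gives $V=\mathbb E[GX^*(T/2)]$. On $(T/2,T]$, freeze the first coordinate $X^1$. Add a second coordinate that starts at zero, carries no cost, and follows $dX^2=GX^1dt$ on that interval. The second coordinate of $a^*(T)$ is then $TV/2$, and a query still reveals only one value of $G$. ∎

*The proof of Theorem 3.5.* For (a), take $dX=\eta\chi u\,dW$ with $\eta=10^{-2}$. Let $w_i$ be the sign of the increment of $W$ over the $i$-th of $p$ equal cells. For (b), replace $\ell$ in (6.7) by $\nu(U)^{-1/2}1_U$, where $\nu(U)$ is large and finite, and use the same $\eta$. In both cases the proof of Lemma 6.2 applies with $\sigma=1$ and with $p$ arbitrarily large. ∎

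## 7. The diffusive scaling

In this section $\nu=\lambda\bar\nu$ and $\ell=\lambda^{-1/2}$. No constant depends on $\lambda$.

### 7.1. The lower bound

We use the composition theorem of Gavinsky, Lee, Santha and Sanyal [8]. Let $\Phi$ and $\phi$ be partial Boolean functions. Let $\Phi\circ\phi$ apply $\Phi$ to the values of $\phi$ on disjoint blocks of inputs, whenever all these values are defined. Their theorem, with standard error reduction, states that

$$\mathsf R(\Phi\circ\phi)\ge K^{-1}\,\mathsf R(\Phi)\sqrt{\mathsf R(\phi)},\tag{7.1}$$

where $K$ is absolute.

*The proof of the lower bound in Theorem 3.4.* Fix $k$, and divide $[0,T]$ into $k$ equal stages. On each stage use the dynamics (6.7) with $U=U_0$ and $\eta=10^{-2}$. Then $\sigma=1$, and $p$ has order $\lambda$. Put

$$d_0=1,\qquad d_{j+1}=c_0d_j^2/8.$$

Choose $\delta\le2^{-k}d_k/8$ with $1/\delta$ an integer.

We construct numbers $v_j^\pm\in[0,1]$ with $v_j^+-v_j^-\ge d_j$, starting from $v_0^-=0$ and $v_0^+=1$. Let $V_j(\xi)$ be the optimal cost of one stage with terminal weight $v_j^{\xi(w)}$. Consider grid points $a<b$ in $\delta\mathbb Z\cap[0,1]$ with $b-a\ge d_{j+1}$. Define a partial Boolean function by

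$$\phi_{ab}(\xi)=\begin{cases}-1,&|V_j(\xi)-a|\le\delta,\\+1,&|V_j(\xi)-b|\le\delta.\end{cases}$$

Run algorithms for all these comparisons, with reduced error probabilities, and output a grid point that wins all its comparisons. With probability at least $2/3$, the grid point nearest to $V_j(\xi)$ wins all of its own. Every other such winner is then within $d_{j+1}$ of it. So the output is within $2d_{j+1}=c_0d_j^2/4$ of $V_j(\xi)$.

The number of comparisons does not depend on $\lambda$. By Lemma 6.2, some pair therefore satisfies $\mathsf R(\phi_{ab})\ge\lambda^{1-o(1)}$. For that pair, set

$$\phi_{j+1}=\phi_{ab},\qquad v_{j+1}^-=a,\qquad v_{j+1}^+=b.$$

Let $\xi$ now be a table indexed by the signs of all $k$ stages, and put $G=(1+\xi)/2$. Put $\Phi=\phi_k\circ\dots\circ\phi_1$, where $\phi_1$ acts on the last stage. By dynamic programming, the optimal cost from one stage onward is the terminal weight for the preceding stage.

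The one-stage optimal cost is $2$-Lipschitz, in the supremum norm, as a function of a terminal weight with values in $[0,1]$. Indeed, its minimizer satisfies $\|u\|_{L^2}\le1$ and hence $\mathbb EX_{\rm end}^2\le2$. On the domain of $\Phi$ we thus have

$$|V-v_k^{\Phi(\xi)}|\le2^k\delta\le d_k/8.$$

An estimate of $V$ within $d_k/4$ therefore computes $\Phi$. By (7.1), $\mathsf R(\Phi)\ge\lambda^{k/2-o(1)}$. Since $d_k=(c_0/8)^{2^k-1}$, we can arrange $3\varepsilon\le d_k/4$ with $k\ge\log_2\log(1/\varepsilon)-K$. ∎

### 7.2. The upper bound

We approximate $V$ by tree-indexed integrals with $O(\log(1/\varepsilon))$ leaves, and evaluate an entire branch of each tree at once. This way of organizing trees is related to the description of Newton's method in [7].

Define *terms* recursively. A term is either $[G_{ab},0]$, where $G_{ab}$ is an entry of $G$, or $[0,F]$, where $F$ is a partial average of

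$$\int\phi\prod_{i=1}^q\mathsf D_if_i\ \bar\nu(dz_1)\cdots\bar\nu(dz_q),\qquad q\ge0.\tag{7.2}$$

Here $\phi$ is bounded uniformly in $\lambda$ and is computed from $O(1)$ queries. The $f_i$ are lifts of terms, called the *children*. Each $\mathsf D_if_i$ is one of $f_i$, $\nabla_{z_i}f_i$ and $\sqrt\lambda\,\nabla_{z_i}f_i$, with the difference taken in one of the paths. At most two factors are of the last kind. The *leaves* of the resulting tree are its terms without children. By (2.2), every term has $\|f\|_0=O(1)$.

**Lemma 7.1.** *A term with $k$ leaves has a sampler with second moment $O(1)$ that makes $O(\lambda^{1+2\log_2k})$ queries on average. The constants may depend on its tree.*

*Proof.* We use induction on $k$. Starting at the root, repeatedly pass to a child with the most leaves. This gives a branch $f_0,\dots,f_r$. We may assume that $f_r=[g,0]$, with $g$ an entry of $G$ or the constant $1$. The other children along the branch, called *side terms*, have at most $k/2$ leaves each.

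Lift the branch to one product space, and move its partial averages to the outside. They can be sampled by drawing the additional histories. The density of $f_j$ then has one of the forms

$$F_j=c_jf_{j+1},\qquad F_j=\lambda^{-1/2}\int\zeta_j\nabla_z^if_{j+1}\,d\nu.$$

Correspondingly, put $dY_j=c_j\,ds$ or $dY_j=\lambda^{-1/2}\int\zeta_j\,\tilde N^i(ds,dz)$. Define $\psi_0=1$ and $\psi_{j+1}=\int_t^\cdot\psi_j(s-)\,dY_j$. By (2.1),

$$\mathbb E_t\int_t^T\psi_jF_j\,ds=\mathbb E_t\Big[\psi_{j+1}(T)f_{j+1}(T)+\int_t^T\psi_{j+1}F_{j+1}\,ds\Big].$$

Hence $f_0(t)=\mathbb E_t[\psi_r(T)g]$.

To sample $c_j$ or $\zeta_j$, draw the remaining marks from $\bar\nu$, and estimate each required value of a side term from $\lceil\lambda\rceil$ samples. Put

$$e=1+\sum\int|\nabla_z^if|^2d\nu,$$

where the sum runs over the side terms and their paths. Then $e\le K\lambda$ and $\|e\|_0\le K$. Each factor of the last kind in (7.2) has an estimate with second moment at most $Ke$. Therefore

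$$|c_j|\le Ke,\qquad\mathbb E\hat c_j^2\le K\lambda e,\qquad\int\mathbb E\hat\zeta_j^2\,d\bar\nu\le Ke.$$

Draw one continuation of the paths, and independent Poisson measures $N'_j$ of intensity $ds\,\nu(dz)$. Replace $Y_j$ by

$$\hat Y_j=\lambda^{-1}\int\hat c_j\,dN_j'\qquad\text{or}\qquad\hat Y_j=\lambda^{-1/2}\int\hat\zeta_j\,(dN^i-dN'_j),$$

with fresh samples at every point. Given the paths, the $\hat Y_j$ are independent with means $Y_j$. The resulting estimate $\hat\psi_r(T)g$ is therefore unbiased.

The drift of $\hat Y_j$ and the predictable bracket of its martingale part have densities bounded by $Ke$. For $B=\int_t^\cdot|\hat\psi_j|e\,ds$, inequality (2.3) gives

$$\mathbb EB_T^2=2\,\mathbb E\int B|\hat\psi_j|e\,ds\le K\,\mathbb E\big[B_T\sup|\hat\psi_j|\big].$$

This bounds the drift part of $\hat\psi_{j+1}$. Doob's inequality and (2.3) bound the martingale part. Thus $\mathbb E\sup|\hat\psi_{j+1}|^2\le K\,\mathbb E\sup|\hat\psi_j|^2$, and the output has second moment $O(1)$.

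On average there are $O(\lambda)$ points. Each requires $O(1)$ queries and $O(\lambda)$ samples of side terms. For $k=1$ there are no side terms. The induction follows. ∎

*The proof of the upper bound in Theorem 3.4.* Multiply $Q,Q_1,R_1,G$ by a parameter $y\ge0$. The cost becomes $\langle Ru,u\rangle+y\|g+Lu\|^2$, for a vector $g$ and an operator $L$ with norms at most $K$. By the spectral theorem, its minimum is

$$V(y)=y\big\langle(I+yLR^{-1}L^*)^{-1}g,g\big\rangle=\int_{[0,K]}\frac y{1+ys}\,\varrho(ds),$$

where $\varrho$ is a positive measure of mass at most $K$. Up to sign, the Taylor coefficients $V_k$ of $V(y)$ at $0$ are the moments of $\varrho$. Truncate the series

$$\frac1{1+s}=\sum_{j\ge0}\frac{(K-s)^j}{(1+K)^{j+1}}.$$

This approximates $V=V(1)$ within $\varepsilon/3$ by a known linear combination of $V_1,\dots,V_{k_0}$, with $k_0\le K\log(1/\varepsilon)$.

Let $\mathfrak F_y$ be the corresponding generator, and put $\mathcal T\mathcal Y=\mathcal L[0,\mathcal Y]$. By (2.2), $\mathcal T$ is bounded in $\|\cdot\|_0$. On intervals of length $h\le1$ its norm is at most $K\sqrt h$. The values of $\mathcal T\mathcal Y$ after a time $t$ depend only on the values of $\mathcal Y$ after $t$. So $\mathcal T$ is block triangular with small diagonal blocks, and $\|\mathcal T^j\|\le K2^{-j}$.

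The map $(y,\mathcal Y)\mapsto\mathfrak F_y([yG,\mathcal Y])$ is analytic near the origin. It vanishes there, and its derivative in $\mathcal Y$ is $\mathcal T$. The implicit function theorem gives a regular solution $\sum_{k\ge1}y^k\mathcal P_k$ for small $y$. By Lemma 5.1,

$$V_k=\langle(P_k(0)+\Pi_k(0))x,x\rangle.$$

Now run the Picard iteration for (5.1), starting from zero, on formal power series in $y$. The density of the $k$-th coefficient is updated by $\mathcal T$, plus a polynomial in the lower coefficients whose multilinear parts are bounded independently of $\lambda$. By induction on $k$, the iterates converge to $\mathcal P_k$ uniformly in $\lambda$ and in the instance.

Expand $\mathcal H^{-1}$ around $R^{-1}$. Each entry of the $k$-th coefficient of an iterate is then a finite sum of terms. These terms have at most $k$ leaves, since every leaf carries a factor $y$. Their trees do not depend on $\lambda$.

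Thus $V$ is within $2\varepsilon/3$ of a fixed finite combination of terms with at most $k_0$ leaves, multiplied by entries of $x$. Apply Lemma 7.1 and average $O_\varepsilon(1)$ samples. We obtain

$$\mathsf C_\lambda(\varepsilon)\le K_\varepsilon\,\lambda^{1+2\log_2k_0}.$$

This completes the proof of Theorem 3.4. ∎
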